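\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\CE}{\mathcal E}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{\textbf{Attrition Survives Small Asymmetries:\\ The War of Attrition with a Reversible Diffusion as a Potential Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player wars of attrition with symmetric information and a common discount rate, in which bounded and integrable flow payoffs depend on a reversible diffusion of any dimension. With identical players, such a game has a Markov-perfect equilibrium in which they concede at a common hazard rate and dissipate all rents. In dimension one, equilibria of this form are known to disappear as soon as the players' stand-alone exit thresholds differ. We prove that their predictions are nevertheless robust. Provided the hazard rate is not identically zero, every sufficiently close game, symmetric or not, has exact Markov-perfect equilibria whose values are close in mean square to those of the symmetric equilibrium. Their outcomes are also close in law, up to the time, if any, at which the prize vanishes. The number of these equilibria tends to infinity as the perturbation goes to zero. The proof shows that the game is a potential game and applies a minimax argument to the potential. In the standard model of exit in duopoly with nearly equal liquidation values, we obtain arbitrarily many equilibria with arbitrarily many randomization thresholds.
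\end{abstract}

\section{Introduction}

The war of attrition owes its place in economics and biology to one prediction. Two rivals, each of whom would like the other to give up, fight for a random length of time and thereby dissipate the prize (Maynard Smith (1974)). When payoffs are constant, this prediction does not depend on symmetry, because each player's hazard rate can be adjusted to keep his opponent indifferent.

Uncertainty appears to overturn it. Suppose that payoffs are driven by a linear diffusion. Identical players still have a \emph{regular} equilibrium, in which they concede at a state-dependent hazard rate and earn no more than against an opponent who never concedes (Steg (2015)). But Georgiadis, Kim, and Kwon (2022) show that the slightest difference in exit payoffs destroys every Markov-perfect equilibrium (MPE) of this kind, and they conclude that attrition does not occur. D\'ecamps, Gensbittel, and Mariotti (2022), hereafter DGM, reply that asymmetric players can randomize in another way, at a discrete set of alternating thresholds. They construct an equilibrium with a single threshold, whose outcome and values are very different from those of the regular equilibrium.

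This leaves two questions open. Is full dissipation of rents an artifact of exact symmetry? And how many of the new equilibria are there? Both can also be asked when there are several sources of uncertainty, and then no description by thresholds is available. This paper answers the first question, and shows that the number of equilibria is unbounded near symmetry, for reversible diffusions of any dimension. This class contains the nondegenerate linear diffusions, correlated arithmetic and geometric Brownian motions, and gradient diffusions. The players have a common discount rate, their flow payoffs are bounded and integrable, and each prefers his opponent to concede sooner rather than later.

Our first result, Theorem \ref{potential}, is that the war of attrition is then a potential game. There is a single function $\Psi$ of the two concession intensities whose variation, when one player changes his intensity, equals that player's loss, integrated over initial states with weights that depend only on his opponent. When intensities are capped, equilibria are the critical points of $\Psi$. As the cap is lifted, these converge along subsequences to MPEs of the original game.

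Our main result, Theorem \ref{main}, is that the regular equilibrium is robust whenever it involves some randomization. Let a sequence of games, symmetric or not, converge uniformly to a game with identical players, under a common bound on flow payoffs. Then these games have exact MPEs whose values converge to those of the regular equilibrium. So does the joint law of the state, the time of concession, and the identity of the loser, for as long as there is a prize to fight for. Moreover, the number of these MPEs tends to infinity. The nonexistence theorems in the literature thus restrict the form of equilibrium strategies, but they do not make attrition a knife-edge outcome.

Corollary \ref{duopoly} applies this to the duopoly studied by DGM. Their equilibrium with one threshold is obtained for a positive drift and a large monopoly premium. We find, for all values of these parameters and nearly equal liquidation values, arbitrarily many equilibria, whose thresholds become dense in the attrition region.

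\bigskip
\noindent{\large\textbf{Related Literature}}
\medskip

\noindent Hendricks, Weiss, and Wilson (1988) analyze the deterministic game, and Murto (2004) studies pure equilibria under Brownian uncertainty. We take the model and the notion of Markov strategy from DGM, which is the closest work (see also its revised version, D\'ecamps, Gensbittel, and Mariotti (2023)). Existence of an MPE for linear diffusions is proved by Christensen and Schultz (2024) and D\'ecamps, Gensbittel, and Mariotti (2024). For more general processes, equilibria in pure strategies are obtained by monotone methods in Bensoussan and Friedman (1977), in Nagai (1987), who already uses Dirichlet forms, and in Cattiaux and Lepeltier (1990). These results do not produce equilibria near the regular one. The property we establish is an analogue of the essentiality of Wu and Jiang (1962).

Potential games were introduced by Monderer and Shapley (1996). We are not aware of an earlier potential for the stochastic war of attrition. The topological ideas we use come from nonlinear analysis: even functionals have sequences of critical values (Clark (1972)), and gaps between minimax levels survive perturbations that break the symmetry (Struwe (1980), Bahri and Berestycki (1981), Degiovanni and Lancelotti (1995)). What is new here is the potential, and the estimates that make these ideas work uniformly in the cap on intensities.

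\medskip
Section 2 presents the model. Section 3 defines equilibria and gives a sufficient condition for them. Section 4 introduces the potential. Section 5 contains the main results. The remaining proofs are in Appendices A--C.

\section{The Model}

\subsection{A War of Attrition with Several Sources of Uncertainty}

There are two players, $i$ (he) and his opponent $j$ (she). Both observe a diffusion $X$ over a connected open set $D\subset\mathbb R^d$, $d\ge1$, with generator
\begin{equation}\label{gen}
\mathcal L\varphi\equiv\frac1{2p}\,\mathrm{div}\,(p\,\Sigma\nabla\varphi).
\end{equation}
The function $p>0$ and the symmetric positive definite matrix $\Sigma$ are locally Lipschitz over $D$. The form (\ref{gen}) expresses that $X$ is reversible with respect to $m(\dd x)\equiv p(x)\,\dd x$. If $X$ leaves all compact subsets of $D$ in finite time, it is sent to a cemetery state, at which all functions vanish. The filtration is the usual augmentation of that of $X$.

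If the players concede at times $\tau^1$ and $\tau^2$, player $i$ obtains
\begin{equation}\label{pay}
\E_x\big[1_{\{\tau^i\le\tau^j\}}\,\e^{-r\tau^i}R^i(X_{\tau^i})+1_{\{\tau^j<\tau^i\}}\,\e^{-r\tau^j}G^i(X_{\tau^j})\big],
\end{equation}
where $r>0$. We call $g^i\equiv G^i-R^i$ his \emph{prize}.

\subsection{Technical Assumptions}

\paragraph{Assumptions on the Payoffs} Let $Uk(x)\equiv\E_x[\int_0^\infty\e^{-rt}k(X_t)\,\dd t]$. We write $\la\varphi,\psi\ra\equiv\int\varphi\psi\,\dd m$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of $L^1(m)$, $L^2(m)$, $L^\infty(m)$. The process $X$, the rate $r$, and an arbitrary constant $N$ are fixed throughout. A \emph{game} is a list $\CG=(R^i,G^i)_{i=1,2}$ such that
\begin{itemize}
\item[\bf A1] $R^i=Uf^i$ and $G^i=Uc^i$, where $f^i$ and $c^i$ have norm at most $N$ in both $L^1(m)$ and $L^\infty(m)$.
\item[\bf A2] $G^i\ge R^i$, $c^i\ge0$, and $\|c^i\|_1>0$.
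\end{itemize}
Here $f^i=(r-\mathcal L)R^i$ is the flow that player $i$ forgoes by not conceding, and it may have either sign. Likewise, $c^i$ is the flow he forgoes as long as his opponent does not concede. The condition $c^i\ge0$ is assumption A7 of DGM. The \emph{distance} between two games is the largest of the four uniform distances between their payoff functions.

\paragraph{Properties of the Diffusion} Let $H$ be the completion of $\mathcal C_c^\infty(D)$ for the norm $\|\varphi\|\equiv\CE(\varphi,\varphi)^{1/2}$, where
\[
\CE(\varphi,\psi)\equiv\int_D\Big(\frac12\,\nabla\varphi\cdot\Sigma\nabla\psi+r\varphi\psi\Big)\dd m.
\]
We use the following standard facts. See Fukushima, Oshima, and Takeda (2011, in particular Sections 2.2, 4.2, 5.1, and 6.1) for the potential theory, and Nagai (1978) and Kinderlehrer and Stampacchia (1980) for P4--P5.
\begin{itemize}
\item[\bf P1] $X$ has a symmetric, continuous, positive transition density with respect to $m$. Hence $U$ has a symmetric, positive, lower semicontinuous kernel $U(x,y)$, and $rU$ is a contraction of $L^1(m)$, $L^2(m)$, and $L^\infty(m)$. If $k$ is bounded, $Uk$ is continuous. All martingales are continuous.
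\item[\bf P2] For bounded $q\ge0$, the operator $U_qk(x)\equiv\E_x[\int_0^\infty\e^{-rt-\int_0^tq(X_s)\dd s}k(X_t)\,\dd t]$ has a symmetric positive kernel, and $U_qq\le1$. For $k\in L^2(m)$, $U_qk$ is the unique $\varphi\in H$ such that $\CE_q(\varphi,\psi)\equiv\CE(\varphi,\psi)+\la q\varphi,\psi\ra=\la k,\psi\ra$ for all $\psi\in H$.
\item[\bf P3] For a Radon measure $\nu$, let $U\nu\equiv\int U(\cdot,y)\,\nu(\dd y)$. If $\varphi\in H$ and $\CE(\varphi,\psi)=\int\psi\,\dd\nu$ for all $\psi\in\mathcal C_c^\infty(D)$, then $\varphi=U\nu$ a.e. If $\nu$ and $\nu'$ are finite and $U\nu$ and $U\nu'$ are bounded, then $U\nu$ is an $r$-excessive function in $H$, $\CE(U\nu,\psi)\ge0$ for $0\le\psi\in H$, and $\CE(U\nu,U\nu')=\int U\nu'\,\dd\nu$. Moreover, $\nu$ then has a continuous additive functional $A$, which increases only when $X\in\mathrm{supp}\,\nu$, such that $U\nu(x)=\E_x[\int_0^\infty\e^{-rt}\,\dd A_t]$ for every $x$.
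\item[\bf P4] For bounded $k\in L^2(m)$, the function $y(x)\equiv\sup_\tau\E_x[\int_0^\tau\e^{-rt}k(X_t)\,\dd t]$ satisfies $y=U(k1_{\{y>0\}})$, and $k\le0$ a.e.\ over $\{y=0\}$.
\item[\bf P5] $H$ is stable under composition with Lipschitz functions vanishing at $0$, and $\nabla\varphi=0$ a.e.\ over $\{\varphi=0\}$. By Rellich's theorem, a bounded subset of $H$ is relatively compact in $L^2_{\mathrm{loc}}(D)$, and also in $L^2(m)$ if it is dominated by a function in $L^2(m)$.
\end{itemize}
By P4, player $i$'s \emph{stand-alone value} satisfies
\begin{equation}\label{alone}
V^i(x)\equiv\sup_\tau\,\E_x[\e^{-r\tau}R^i(X_\tau)]=U\kappa^i(x),\qquad\kappa^i\equiv f^i1_{\{V^i=R^i\}}\ge0.
\end{equation}
Because $G^i$ is $r$-excessive, $R^i\le V^i\le G^i$.

\subsection{Two Examples of Exit in Duopoly}\label{examples}

\paragraph{Stationary Factors} Suppose that $m$ is finite and that $X$ never leaves $D$, as for a vector of independent Ornstein--Uhlenbeck processes. Firm $i$ earns a bounded flow $\pi^i(X_t)$ as a duopolist and a bounded flow $\hat\pi^i(X_t)>\pi^i(X_t)$ as a monopolist. It can liquidate for $l^i$ at any time. Subtracting $U\pi^i$ from its profit gives (\ref{pay}) with $f^i=rl^i-\pi^i$. By P4, $c^i=\hat\pi^i-\pi^i$ where a monopolist stays, and $c^i=rl^i-\pi^i\ge\hat\pi^i-\pi^i$ where it exits. Thus A1--A2 hold, and uniformly small changes in $(\pi^i,\hat\pi^i,l^i)$ yield nearby games.

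\paragraph{The Duopoly of DGM} Let $X$ be a geometric Brownian motion with drift $b<r$ and volatility $\sigma>0$, and let $\pi^i(x)=x$, $\hat\pi^i(x)=\vartheta x$ with $\vartheta>1$, and $l^i>0$. Firm $i$'s stand-alone exit threshold $x^i<rl^i$ is proportional to $l^i$, and its prize is positive exactly above $\alpha^i\equiv x^i/\vartheta$. The flows are unbounded, but a change of normalization described in Appendix C brings this game within A1--A2.

\section{Markov Strategies and Equilibria}

\subsection{Equilibrium Concept}

A strategy for player $i$ is a conditional survival function $\Lambda^i$, that is, an adapted, nonincreasing, right-continuous process with values in $[0,1]$. We set $\Lambda^i_{0-}\equiv1$ and $\Gamma^i\equiv1-\Lambda^i$. Player $i$ concedes when $\Gamma^i$ first exceeds a private uniform random variable. Following DGM, a strategy is \emph{Markov} if $\Lambda^i_{\tau+s}=\Lambda^i_\tau\,(\Lambda^i_s\circ\theta_\tau)$ almost surely over $\{\tau<\infty\}$ for all stopping times $\tau$ and $s\ge0$, where $\theta_\tau$ is the shift. An MPE is a pair of Markov strategies such that, from every $x\in D$, no player gains by deviating to any stopping time. No player then gains from a randomized deviation either.

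\subsection{A Variational System}

\begin{definition}
A {\rm solution} of a game consists, for $i=1,2$, of a function $J^i$, a finite measure $\nu^i$, and a nonnegative function $\rho^i\in L^1(m)\cap L^\infty(m)$ such that
\begin{align}
&J^i=U\nu^j+U\rho^i\ \text{ and }\ R^i\le J^i\le G^i\ \text{ over }D,\label{V1}\\
&J^i=R^i\ \text{ over }\mathrm{supp}\,\nu^i,\label{V2}\\
&\rho^i=0\ \text{ a.e.\ outside }S^i\equiv\{J^i=R^i\}\cap\{J^j=G^j\}.\label{V3}
\end{align}
Its {\rm level} is the number $\CE(G^1,G^2)-\CE(J^1,J^2)$.
\end{definition}

The measure $\nu^i$ is the flow of gains that player $i$'s concessions bring to his opponent, and $S^i$ is the region where he concedes for sure. By our convention, $S^i$ contains the cemetery state.

\begin{proposition}\label{verif}
Given a solution, let $A^i$ be the additive functional of $\nu^i$ and let $T^i\equiv\inf\{t\ge0:X_t\in S^i\}$. Then
\begin{equation}\label{strat}
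\Lambda^i_t\equiv1_{\{t<T^i\}}\exp\Big(-\int_0^t\frac{\dd A^i_s}{(G^j-J^j)(X_s)}\Big),\qquad i=1,2,
\end{equation}
is an MPE, with value functions $J^1$ and $J^2$.
\end{proposition}

\subsection{The Regular Equilibrium}

When the players are identical, we drop the superscripts. By (\ref{alone}), a solution is then given by $J^i=V$, $\nu^i=\kappa1_{\{g>0\}}m$, and $\rho^i=\kappa1_{\{g=0\}}$. In the corresponding MPE, each player concedes at the hazard rate $\lambda(X_t)$ until the time $T_0$ at which the prize vanishes, where
\[
\lambda\equiv\kappa/g\qquad\text{and}\qquad T_0\equiv\inf\{t\ge0:g(X_t)=0\}.
\]
At $T_0$ both concede. This is the \emph{regular equilibrium}. Each player earns only his stand-alone value, and the level is
\[
\Psi^*\equiv\CE(G,G)-\CE(V,V).
\]
It involves some randomization if
\begin{itemize}
\item[\bf A3] $\la\kappa,g\ra>0$.
\end{itemize}

\section{The Potential}

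\subsection{Bounded Intensities}

Consider any game. A \emph{profile} is a pair $\mu=(\mu^1,\mu^2)$ of bounded nonnegative functions, under which player $i$ concedes at the rate $\mu^i(X_t)$. With $\bar\mu\equiv\mu^1+\mu^2$, his payoff is $J^i_\mu=U_{\bar\mu}(\mu^iR^i+\mu^jG^i)$. Because $R^i=U_{\bar\mu}(f^i+\bar\mu R^i)$ and $G^i=U_{\bar\mu}(c^i+\bar\mu G^i)$, we have
\begin{equation}\label{uz}
u^i_\mu\equiv J^i_\mu-R^i=U_{\bar\mu}(\mu^jg^i-f^i),\qquad z^i_\mu\equiv G^i-J^i_\mu=U_{\bar\mu}(c^i+\mu^ig^i)>0.
\end{equation}
Thus $z^i_\mu$, his loss relative to an immediate victory, is the present value of the flow cost $c^i+\mu^ig^i$. The \emph{potential} integrates one player's loss against the other's flow cost:
\begin{equation}\label{Psi}
\Psi(\mu)\equiv\la c^2+\mu^2g^2,z^1_\mu\ra=\CE_{\bar\mu}(z^1_\mu,z^2_\mu)=\la c^1+\mu^1g^1,z^2_\mu\ra.
\end{equation}
These expressions agree by P2, that is, by reversibility.

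Let $K_M$ be the set of profiles such that $\mu^1,\mu^2\le M$, with the weak* topology of $L^\infty(m)^2$. It is convex, compact, and metrizable. A profile $\mu$ is \emph{critical} in $K_M$ if the derivative of $\Psi$ at $\mu$ in the direction $\tilde\mu-\mu$ is nonnegative for all $\tilde\mu\in K_M$.

\begin{theorem}\label{potential}
Under A1--A2, if two profiles $\mu$ and $\tilde\mu$ differ only in player $i$'s intensity, then
\begin{equation}\label{diff}
\Psi(\tilde\mu)-\Psi(\mu)=\la c^j+\mu^jg^j,\,J^i_\mu-J^i_{\tilde\mu}\ra=\la(\tilde\mu^i-\mu^i)u^i_\mu,\,z^j_{\tilde\mu}\ra.
\end{equation}
A profile $\mu$ is critical in $K_M$ if and only if no player can raise his payoff at any state by choosing another intensity bounded by $M$, and if and only if
\begin{equation}\label{sign}
\mu^i=0\ \text{ a.e.\ over }\{u^i_\mu>0\}\quad\text{and}\quad\mu^i=M\ \text{ a.e.\ over }\{u^i_\mu<0\},\qquad i=1,2.
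\end{equation}
\end{theorem}

\pf{Proof.} The first equality in (\ref{diff}) follows from (\ref{Psi}). By (\ref{uz}) and P2,
\begin{equation}\label{dev}
J^i_\mu-J^i_{\tilde\mu}=U_{\tilde\mu^1+\tilde\mu^2}\big((\tilde\mu^i-\mu^i)u^i_\mu\big),
\end{equation}
and the symmetry of this operator gives the second equality. It follows (Lemma \ref{basic} in Appendix B) that the derivative of $\Psi$ at $\mu$ in any direction $\tilde\mu-\mu$ is $\sum_i\la(\tilde\mu^i-\mu^i)u^i_\mu,z^j_\mu\ra$. As $z^j_\mu>0$, criticality is equivalent to (\ref{sign}). By (\ref{dev}), condition (\ref{sign}) rules out profitable deviations. Conversely, if there are none, (\ref{diff}) shows that $\mu$ minimizes $\Psi$ in each coordinate, so that it is critical. \qed

\subsection{Removing the Bound}

\begin{proposition}\label{limit}
Let $\mu_M$ be critical in $K_M$ for a sequence $M\to\infty$. Then the game has a solution whose level is a limit point of $\Psi(\mu_M)$.
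\end{proposition}

To find an MPE with a prescribed level, it is therefore enough to locate critical values of $\Psi$ uniformly in $M$.

\subsection{Heuristics}

A hint of the potential can be found in Appendix C of DGM. After a change of variables, their equation for three consecutive thresholds says that the middle one is a weighted mean of the interval between the other two. This has the form of the first-order condition in Lloyd's (1982) quantization problem.

To see how the potential is used, freeze the state and take identical players with $f=c-rg>0$. Then
\[
\Psi(\mu)=\frac{(c+\mu^1g)(c+\mu^2g)}{r+\mu^1+\mu^2}.
\]
The two equilibria in which one player concedes at once are the minima of $\Psi$, and the mixed equilibrium is the mountain pass between them. With a diffusion, the burden of conceding can be shifted from one player to the other separately in each region of the state space. The regular equilibrium is then a saddle with infinitely many descending directions. Yet any fixed distance below the saddle, there is room for symmetric spheres of bounded dimension only. Hence the sublevel sets of $\Psi$ change topology infinitely often as the level rises to $\Psi^*$. Each change forces an equilibrium, and any finite number of them survive a small perturbation.

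\section{Main Results}

\subsection{Robustness and Multiplicity}

\begin{theorem}\label{main}
Let $\CG$ be a game with identical players that satisfies A3, and let $(\CG_n)$ be any games whose distance to $\CG$ tends to $0$. (All satisfy A1--A2 with the same $X$, $r$, and $N$.) Then, for $n$ large, $\CG_n$ has $k_n$ MPEs with pairwise distinct pairs of value functions, where $k_n\to\infty$, such that the following holds whichever of them is selected for each $n$.
\begin{itemize}
\item[(i)] Both value functions $J^i_n$ converge to $V$ in $L^2(m)$. The convergence is locally uniform over $\{V>R\}$, and over $D$ if $d=1$.
\item[(ii)] Let the law of $X_0$ be absolutely continuous, or carried by $\{V>R\}$, or arbitrary if $d=1$. Let $\tau_n$ be the time of the first concession and $\iota_n$ the player who makes it, with $\iota_n=1$ in case of a tie. Then
\begin{equation}\label{outcome}
\E\big[\e^{-r\tau_n}Y_{\tau_n}1_{\{\iota_n=i\}}\big]\to\E\Big[\int_0^{T_0}\e^{-rt}\,Y_t\,\lambda(X_t)\,\e^{-2\int_0^t\lambda(X_s)\dd s}\,\dd t\Big]
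\end{equation}
for $i=1,2$ and every bounded measurable process $Y$ with continuous paths that vanishes from $T_0$ on. The last restriction can be dropped if $\int_0^{T_0}\lambda(X_s)\,\dd s=\infty$ almost surely over $\{T_0<\infty\}$.
\end{itemize}
\end{theorem}

The right-hand side of (\ref{outcome}) is the outcome of the regular equilibrium. The equilibria of $\CG_n$ are exact, from every initial state and against all deviations. Taking $\CG_n=\CG$ shows that the regular equilibrium is not isolated.

\begin{corollary}
A game with identical players that satisfies A1--A3 has infinitely many MPEs, with distinct pairs of value functions that accumulate at $(V,V)$ in $L^2(m)$.
\end{corollary}

Theorem \ref{main} follows from two propositions, in which $\CG$ is as in its statement.

\begin{proposition}\label{minimax}
For each $\underline a<\Psi^*$, there exist $\overline a\in(\underline a,\Psi^*)$ and $\varepsilon>0$ such that every game within distance $\varepsilon$ of $\CG$ has a solution with level in $[\underline a,\overline a]$.
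\end{proposition}

\begin{proposition}\label{conv}
Let $\CG_n$ converge to $\CG$, and consider solutions of $\CG_n$ whose levels converge to $\Psi^*$. Then the corresponding MPEs satisfy (i)--(ii).
\end{proposition}

\pf{Proof of Theorem \ref{main}.} For each $k$, apply Proposition \ref{minimax} $k$ times in succession. This gives $k$ disjoint intervals in $[\Psi^*-1/k,\Psi^*)$ and $\varepsilon_k>0$ such that every game within distance $\varepsilon_k$ of $\CG$ has a solution with level in each of them. In a given game the level depends only on $(J^1,J^2)$, so these solutions have distinct pairs of value functions. Let $k_n$ be the largest $k\le n$ such that $\CG_n$ is within distance $\varepsilon_k$ of $\CG$, and apply Propositions \ref{verif} and \ref{conv}. \qed

\subsection{Back to the Duopoly}

Consider the duopoly of DGM with $l^2=l$. Let $x^*$ and $\alpha^*$ be the common values of $x^i$ and $\alpha^i$ when $l^1=l$. In an MPE, let $s$ be the highest state at which some firm exits for sure. When initial conditions are good, play never leaves $[s,\infty)$.

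\begin{corollary}\label{duopoly}
Fix any $b<r$, $\sigma>0$, and $\vartheta>1$, and let $l^1_n\to l$ with $l^1_n\ne l$. Then the conclusion of Theorem \ref{main} holds. The values converge uniformly, and (\ref{outcome}) holds from any $X_0>\alpha^*$ for all bounded $Y$ with continuous paths. Each open interval in $(\alpha^*,x^*)$ contains, for $n$ large, randomization thresholds of both firms in each of the $k_n$ equilibria. These equilibria can be chosen so that their restrictions to $[s,\infty)$ are pairwise distinct.
\end{corollary}

Thus the local-time strategies of DGM can reproduce a smooth hazard rate in the limit. The fluctuations in firm values that distinguish their equilibria from the regular one can have arbitrarily small amplitude.

\subsection{Scope of the Results}

Theorem \ref{main} asserts that nearby games have some equilibria close to the regular one, and not that all their equilibria are. It gives no rate of convergence. When $d\ge2$, it does not say whether the approximating equilibria are pure or mixed. Reversibility and a common discount rate are needed for (\ref{Psi}), and the minimax argument requires that the players be identical in the limit. We do not know whether the conclusion holds without these assumptions.

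\appendix
\section*{Appendix A: Proofs for Section 3}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\pf{Proof of Proposition \ref{verif}.} Let $u^i\equiv J^i-R^i\ge0$ and $z^i\equiv G^i-J^i\ge0$. By P3,
\begin{equation}\label{mart}
Z^i_t\equiv\e^{-rt}J^i(X_t)+\int_0^t\e^{-rs}\,[\dd A^j_s+\rho^i(X_s)\,\dd s]
\end{equation}
is a right-continuous martingale, which is bounded in $L^2$ because $J^i$ is bounded. By P1 it is continuous. Hence $J^i(X)$ has continuous paths, and the same holds for $R^i(X)$ and $G^i(X)$. In particular, $X_{T^i}\in S^i$ if $T^i<\infty$.

For $t<T^i$, the set $\{s\le t:u^i(X_s)=0\}$ is compact. By (\ref{V2}) it carries $\dd A^i$ over $[0,t]$, and $z^j(X)$ is continuous and positive on it. The integral in (\ref{strat}) is therefore finite and continuous for $t<T^i$. Thus $\Lambda^i$ is a strategy, and it is Markov because $A^i$ is additive. Since $z^j(X_{T^i})=0$, we have, over $[0,\infty)$,
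\begin{equation}\label{key}
z^j(X_t)\,\dd\Gamma^i_t=\Lambda^i_t\,\dd A^i_t,\qquad\text{and}\qquad u^i(X_t)=0\ \text{ for }t\in\mathrm{supp}\,\dd\Gamma^i.
\end{equation}
Let $\tau$ be a stopping time. Integrating $\Lambda^j_t\,\e^{-rt}J^i(X_t)$ by parts over $[0,\tau)$ and using (\ref{mart})--(\ref{key}) yields
\[
\E_x\Big[\Lambda^j_{\tau-}\e^{-r\tau}J^i(X_\tau)+\int_{[0,\tau)}\e^{-rt}G^i(X_t)\,\dd\Gamma^j_t\Big]=J^i(x)-\E_x\Big[\int_0^\tau\e^{-rt}\Lambda^j_t\rho^i(X_t)\,\dd t\Big].
\]
Player $i$'s payoff from $\tau$ is the left-hand side with $R^i(X_\tau)$ in place of $J^i(X_\tau)$. It thus equals
\[
J^i(x)-\E_x\Big[\int_0^\tau\e^{-rt}\Lambda^j_t\rho^i(X_t)\,\dd t+\Lambda^j_{\tau-}\e^{-r\tau}u^i(X_\tau)\Big]\le J^i(x).
\]
Because $X$ spends no time in null sets, (\ref{V3}) implies that equality holds if $\tau\le T^i$ and $u^i(X_\tau)=0$ over $\{\tau<\infty\}$. By (\ref{key}), each of the times $\inf\{t:\Gamma^i_t>\upsilon\}$, $\upsilon\in[0,1)$, has these two properties. Hence $\Lambda^i$ yields $J^i(x)$ and is a best reply. \qed

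\section*{Appendix B: Proofs for Section 4}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

From now on, $C$ denotes constants that depend only on $r$ and $N$. For any profile, the resolvent equation gives
\begin{equation}\label{res}
J^i_\mu=U(\mu^jz^i_\mu-\mu^iu^i_\mu).
\end{equation}

\begin{lemma}\label{basic}
In any game, the following holds.
\begin{itemize}
\item[(i)] $-u^i_\mu\le U_{\bar\mu}f^i$ and $0<z^i_\mu\le g^i+U_{\bar\mu}f^i$. In particular, $\|z^i_\mu\|_1+\|z^i_\mu\|_\infty\le C$.
\item[(ii)] $\|z^i_\mu\|^2\le C(1+\la\mu^jg^i,z^i_\mu\ra)$.
\item[(iii)] The maps $\mu\mapsto z^i_\mu\in L^2(m)$ and $\Psi$ are continuous over $K_M$. Uniformly in $\mu,\tilde\mu\in K_M$, as $t\downarrow0$,
\[
\Psi(\mu+t(\tilde\mu-\mu))=\Psi(\mu)+t\sum_i\la(\tilde\mu^i-\mu^i)u^i_\mu,z^j_\mu\ra+o(t).
\]
\end{itemize}
\end{lemma}

\pf{Proof.} (i) This follows from (\ref{uz}) and $u^i_\mu+z^i_\mu=g^i$.

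(ii) By (\ref{res}) and $u^i_\mu\le g^i$,
\[
\|u^i_\mu\|^2=\la\mu^jz^i_\mu-\mu^iu^i_\mu-f^i,u^i_\mu\ra\le\la\mu^jg^i,z^i_\mu\ra+C.
\]
Moreover, $\|g^i\|^2=\la c^i-f^i,g^i\ra\le C$.

(iii) Let $\mu_n\to\mu$ in $K_M$. The functions $z^i_{\mu_n}$ are bounded in $H$ by (ii), and dominated by $g^i+U|f^i|$ by (i). By P5, any subsequence has a further subsequence that converges weakly in $H$ and strongly in $L^2(m)$. We can then pass to the limit in $\CE_{\bar\mu_n}(z^i_{\mu_n},\psi)=\la c^i+\mu^i_ng^i,\psi\ra$, so the limit is $z^i_\mu$. The continuity of $\Psi$ follows from (\ref{Psi}). Finally, $(\mu,\tilde\mu)\mapsto u^i_\mu z^j_{\tilde\mu}\in L^1(m)$ is uniformly continuous over the compact set $K_M^2$. Applying (\ref{diff}) to each player in turn gives the expansion. \qed

\pf{Proof of Proposition \ref{limit}.} We index by $M$ the functions associated with $\mu_M$. Let $\nu^i_M\equiv\mu^i_Mz^j_M$ and $\rho^i_M\equiv-\mu^i_Mu^i_M$. By (\ref{sign}), $\rho^i_M=M(u^i_M)^-$, and by (\ref{res}),
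\[
0\le J^i_M=U(\nu^j_M+\rho^i_M)\le G^i.
\]

\noindent\textbf{Step 1: Bounds.} Let $\varphi\equiv(-u^i_M-N/M)^+\in H$. Over $\{\varphi>0\}$ we have $\rho^i_M>N\ge f^i$. Hence
\[
-\|\varphi\|^2\ge\CE(u^i_M,\varphi)=\la\nu^j_M+\rho^i_M-f^i,\varphi\ra\ge0.
\]
Thus $u^i_M\ge-N/M$ and $\rho^i_M\le N$. Next, for $\varphi\equiv z^i_M/(z^i_M+\delta)$ with $\delta>0$, we have $0\le\CE(z^i_M,\varphi)=\la c^i-\nu^j_M-\rho^i_M,\varphi\ra$. Letting $\delta\downarrow0$ gives $\|\nu^j_M+\rho^i_M\|_1\le N$, and therefore $\|J^i_M\|^2=\la\nu^j_M+\rho^i_M,J^i_M\ra\le C$.

\medskip
\noindent\textbf{Step 2: The limit is a solution.} Along a subsequence, $\nu^i_Mm\to\nu^i$ vaguely, $\rho^i_M\to\rho^i$ weakly in $L^2(m)$, and $J^i_M$ converges weakly in $H$ and strongly in $L^2(m)$. The bounds of Step 1 pass to $\nu^i$ and $\rho^i$. By P3, the limit of $J^i_M$ is a.e.\ equal to $J^i\equiv U\nu^j+U\rho^i$. The inequalities $R^i\le J^i\le G^i$ hold a.e. They then hold everywhere, because $J^i(x)=\lim_{t\downarrow0}\E_x[\e^{-rt}J^i(X_t)]$, $X_t$ has a density, and $R^i$ and $G^i$ are continuous. This proves (\ref{V1}). Let $u^i\equiv J^i-R^i$ and $z^i\equiv G^i-J^i$.

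If $x\in\mathrm{supp}\,\nu^i$, then (\ref{sign}) provides points $x_M\to x$ with $J^i_M(x_M)\le R^i(x_M)$. The kernel $U$ is nonnegative and jointly lower semicontinuous, so that vague convergence implies
\[
J^i(x)\le\liminf J^i_M(x_M)\le R^i(x).
\]
This proves (\ref{V2}). Next,
\[
|\la\rho^i_M,u^i_M\ra|\le N^2/M\qquad\text{and}\qquad\la\rho^i_M,z^j_M\ra=\la(u^i_M)^-,\nu^i_M\ra\le N^2/M.
\]
In the limit, $\la\rho^i,u^i\ra=\la\rho^i,z^j\ra=0$, which is (\ref{V3}).

\medskip
\noindent\textbf{Step 3: Its level.} By (\ref{Psi}),
\[
\Psi(\mu_M)=\la c^1,z^2_M\ra+\la g^1,\nu^1_M\ra=\CE(G^1,z^2_M)+\CE(g^1,J^2_M)-\la g^1,\rho^2_M\ra,
\]
and each of the last three terms converges. By (\ref{V2})--(\ref{V3}) and P3,
\begin{equation}\label{ident}
\la g^1,\rho^2\ra=\la u^1,\rho^2\ra+\int u^1\,\dd\nu^1=\CE(u^1,J^2).
\end{equation}
Hence $\Psi(\mu_M)\to\CE(G^1,z^2)+\CE(z^1,J^2)=\CE(G^1,G^2)-\CE(J^1,J^2)$. \qed

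\section*{Appendix C: Proofs for Section 5}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

Symbols without superscripts refer to the symmetric game $\CG$, whose potential we denote by $\Psi_0$. It is invariant under exchange of the two intensities. Let $\Sp^n$ be the unit sphere of points $s=(s_0,\dots,s_n)$. For $k<n$, we identify $\Sp^k$ with $\{s\in\Sp^n:s_{k+1}=\dots=s_n=0\}$. A map $h$ from $\Sp^n$ to profiles is \emph{odd} if $h(-s)$ is obtained from $h(s)$ by exchanging the players. Let $\CH_n$ be the set of continuous odd maps $h:\Sp^n\to K_M$, for any $M$, such that $\Psi_0\circ h<\Psi^*$.

\begin{lemma}\label{borsuk}
For each $a<\Psi^*$, there exists $n$ such that $\max\Psi_0\circ h\ge a$ for all $h\in\CH_n$.
\end{lemma}

\pf{Proof.} We first show that, for every profile $\mu$ in $\CG$,
\begin{equation}\label{lower}
\Psi_0(\mu)\ge\Psi^*-\|f\|_2\|w_\mu\|_2,\qquad\text{where }w_\mu\equiv z^2_\mu-z^1_\mu.
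\end{equation}
Drop the index $\mu$, and let
\[
v\equiv V-R,\quad t\equiv(v-|w|)^+,\quad\xi^1\equiv w^++t,\quad\xi^2\equiv w^-+t,\quad y^i\equiv g-\xi^i.
\]
All these functions are in $H$. As $y^1-z^1=y^2-z^2$, we have $\CE_{\bar\mu}(y^1-z^1,y^2-z^2)\ge0$. Expanding this inequality with (\ref{uz})--(\ref{Psi}) gives
\[
\Psi_0(\mu)\ge\la c,y^1+y^2\ra-\CE(y^1,y^2)+\la\mu^2,y^1\xi^2\ra+\la\mu^1,y^2\xi^1\ra.
\]
If $y^1<0$, then $\xi^1>g\ge v$, which forces $w>v$ and hence $\xi^2=0$. Thus $y^1\xi^2\ge0$, and likewise $y^2\xi^1\ge0$. It follows that
\[
\Psi_0(\mu)\ge\CE(G,G)-\CE(R+\xi^1,R+\xi^2).
\]
We have $|w|+t=v$ over $\{t>0\}$, and $\kappa t=\kappa v=0$. By P5,
\[
\CE(\xi^1,\xi^2)=\CE(|w|+t,t)=\CE(v,t)=\la\kappa-f,t\ra=-\la f,t\ra.
\]
Similarly $\CE(v,v)=-\la f,v\ra$, so that $\CE(V,V)=\CE(R,R)+\la f,v\ra$. Therefore
\[
\CE(R+\xi^1,R+\xi^2)=\CE(R,R)+\la f,|w|+t\ra=\CE(V,V)+\la f,(|w|-v)^+\ra,
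\]
and (\ref{lower}) follows.

In $\CG$ we have $\la\mu^jg,z^i_\mu\ra\le\Psi_0(\mu)$. By Lemma \ref{basic} and P5, the set $W\equiv\{w_\mu:\Psi_0(\mu)\le\Psi^*\}$, where $\mu$ ranges over all profiles, is thus relatively compact in $L^2(m)$. Given an orthonormal basis $(\varphi_l)_{l\ge1}$, there is then an $n$ such that $\|f\|_2\|w\|_2\le\Psi^*-a$ for each $w\in W$ orthogonal to $\varphi_1,\dots,\varphi_n$. If $h\in\CH_n$, the map $s\mapsto(\la w_{h(s)},\varphi_l\ra)_{l\le n}$ from $\Sp^n$ to $\mathbb R^n$ is continuous and changes sign with $s$. By the Borsuk--Ulam theorem it has a zero, at which $\Psi_0\circ h\ge a$ by (\ref{lower}). \qed

\begin{lemma}\label{spheres}
There exists $a_0<\Psi^*$ such that, for each $n$, some $h\in\CH_n$ satisfies $\Psi_0\circ h\le a_0$ over $\Sp^0$.
\end{lemma}

\pf{Proof.} By A3, there are an open set $O$ with compact closure in $\{g>0\}$, and disjoint subsets $O_0,O_1,\dots$ of $O\cap\{\kappa>0\}$ with positive measure. Let $\lambda_M\equiv M\wedge(\kappa/g)$ over $\{\kappa>0\}$ and $\lambda_M\equiv0$ elsewhere. Take $M$ large enough that $\lambda_M=\lambda$ over $O$, and set
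\[
\chi_s\equiv\sum_{l=0}^ns_l1_{O_l},\qquad h(s)\equiv\big((1+\chi_s)\lambda_M,(1-\chi_s)\lambda_M\big).
\]
This map is continuous and odd, and the total intensity $q\equiv2\lambda_M$ does not depend on $s$. By the symmetry of $U_q$,
\begin{equation}\label{split}
\Psi_0(h(s))=\la c+\lambda_Mg,U_q(c+\lambda_Mg)\ra-\la\kappa\chi_s,U_q(\kappa\chi_s)\ra.
\end{equation}
Let $y\equiv G-V$ and $k\equiv\kappa-\lambda_Mg$. As $y=g$ over $\{\kappa>0\}$, we have $U_q(c+\lambda_Mg)=y+U_qk$. The first term in (\ref{split}) thus equals
\[
\CE_q(y,y)+2\la k,y\ra+\la k,U_qk\ra=\CE(y,y)+2\la\kappa,y\ra+\la k,U_qk\ra=\Psi^*+\la k,U_qk\ra.
\]
We now use the identity $\la\psi,U_q\psi\ra=\sup_{\varphi\in H}\{2\la\psi,\varphi\ra-\CE_q(\varphi,\varphi)\}$ twice. Since $0\le k\le\kappa$ and $q=2M$ over $\{k>0\}$, it gives $\la k,U_qk\ra\le\|\kappa\|_2^2/(2M)$. Restricting the supremum to $\mathcal C_c^\infty(O)$ gives $\la\kappa\chi_s,U_q(\kappa\chi_s)\ra\ge Q(s)$, where $Q$ is a positive definite quadratic form that does not depend on $M$. Its value $Q_0$ over $\Sp^0$ does not depend on $n$. The result follows with $a_0\equiv\Psi^*-Q_0/2$ and $M$ large. \qed

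We next compare $\Psi_0$ with the potential $\Psi$ of a game within distance $\varepsilon$ of $\CG$. For such a game, $\|V^i-V\|_\infty\le\varepsilon$ and $\|g^i-g\|_\infty\le2\varepsilon$. Writing $\|G^i-G\|^2=\la c^i-c,G^i-G\ra$, and similarly for $R^i$ and $V^i$, we obtain
\begin{equation}\label{Hclose}
\|G^i-G\|^2,\ \|R^i-R\|^2,\ \|V^i-V\|^2\le2N\varepsilon.
\end{equation}
Let $\|k\|_*\equiv\sup_{\|\varphi\|\le1}\la k,\varphi\ra$, so that $\|U_qk\|\le\|k\|_*$. By (\ref{Hclose}), the flow costs $c^i+\mu^ig^i$ and $c+\mu^ig$ differ by at most $C(1+M)\sqrt\varepsilon$ in this norm when $\mu\in K_M$. Hence
\begin{equation}\label{unif}
\Psi\to\Psi_0\ \text{ uniformly over }K_M\text{ as }\varepsilon\to0,\text{ for each fixed }M.
\end{equation}
We also need a bound that holds for all $M$ at once. Large intensities are an obstacle where the prize is small, so we first modify the profile there.

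\begin{lemma}\label{compare}
For each $\eta>0$, there exist $L>1$, $\theta>0$, and $\varepsilon>0$ such that the map
\[
(\Theta\mu)^i\equiv\mu^i1_{\{g\ge\theta\}}+\ell,\qquad\text{where }\ell\equiv\theta^{-1}1_{\{g<L\theta\}},
\]
satisfies $\Psi_0(\Theta\mu)\le\Psi(\mu)+\eta$ for every game within distance $\varepsilon$ of $\CG$ and every profile with $\Psi(\mu)\le\Psi^*$.
\end{lemma}

\pf{Proof.} We go from $\mu$ to $\Theta\mu$ by four unilateral changes in the perturbed game, which we evaluate by (\ref{diff}), and then change games.

\medskip
\noindent\textbf{Step 1.} Add $\ell$ to each player's intensity in turn. For any $q$, the function $U_q(f^j-f)=R^j-R-U_q(q(R^j-R))$ is bounded by $2\varepsilon$. By Lemma \ref{basic}(i), $z^j\le g+U|f|+4\varepsilon$ at every profile. Because $u^i\le g+2\varepsilon$ and $\ell g\le L1_{\{0<g<L\theta\}}$, each addition raises $\Psi$ by at most
\begin{equation}\label{add}
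\la\ell(g+2\varepsilon),z^j\ra\le L\int_{\{0<g<L\theta\}}(g+U|f|)\,\dd m+\frac{C\varepsilon}\theta.
\end{equation}
For fixed $L$, the integral tends to $0$ with $\theta$ by dominated convergence.

\medskip
\noindent\textbf{Step 2.} Subtract $\mu^i1_{\{g<\theta\}}$ from each player's intensity in turn. Let $T$ be the entry time of $\{g\ge L\theta\}$, and let $g(x)<\theta$. As $g=U(c-f)\ge0$ and $c-f\ge-N$, Dynkin's formula gives
\[
L\theta\,\E_x[\e^{-(r+1/\theta)T}]\le\E_x[\e^{-(r+1/\theta)T}g(X_T)]\le g(x)+N\theta.
\]
Hence $U_\ell1(x)\le\theta+r^{-1}\E_x[\e^{-(r+1/\theta)T}]\le\theta+C/L$. The total intensity after a subtraction is at least $\ell$, so by Lemma \ref{basic}(i) the new loss satisfies $z^j\le C(\theta+\varepsilon+1/L)$ over $\{g<\theta\}$. The total intensity $q$ before it is at least $\mu^i$, so the old $u^i$ satisfies
\[
\la\mu^i,(u^i)^-\ra\le\la q,U_q|f^i|\ra=\la U_qq,|f^i|\ra\le N.
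\]
Each subtraction thus raises $\Psi$ by at most $C(\theta+\varepsilon+1/L)$. Together with (\ref{add}), this shows that, choosing $L$, then $\theta$, and then any small enough $\varepsilon$, we have $\Psi(\Theta\mu)\le\Psi(\mu)+\eta/2$.

\medskip
\noindent\textbf{Step 3.} Let $\hat\mu\equiv\Theta\mu$, $q\equiv\hat\mu^1+\hat\mu^2$, and $6\varepsilon\le\theta$. Constants $C'$ may depend on $\theta$, $\eta$, and $\CG$. Over $\{g<\theta\}$, we have $\hat\mu^i=1/\theta$. Over $\{g\ge\theta\}$, we have $g^i\le2g^j$ and $g^i\ge(1-2\varepsilon/\theta)g$. First, this gives $\la\hat\mu^jg^i,z^i_{\hat\mu}\ra\le2\Psi(\hat\mu)+C'$, so that $\|z^i_{\hat\mu}\|\le C'$ by Lemma \ref{basic}(ii). Second, with $k^i\equiv c-c^i+\theta^{-1}|g^i-g|$, it gives
\[
0\le(1-2\varepsilon/\theta)(c+\hat\mu^ig)\le c^i+\hat\mu^ig^i+k^i.
\]
By (\ref{Hclose}), $\|k^i\|_*\le C'\sqrt\varepsilon$. As the kernel of $U_q$ is positive,
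\[
(1-2\varepsilon/\theta)^2\,\Psi_0(\hat\mu)\le\Psi(\hat\mu)+\la k^1,z^2_{\hat\mu}\ra+\la k^2,z^1_{\hat\mu}\ra+\la k^1,U_qk^2\ra\le\Psi(\hat\mu)+C'\sqrt\varepsilon.
\]
Since $\Psi(\hat\mu)\le\Psi^*+\eta/2$, the result follows for $\varepsilon$ small. \qed

\begin{lemma}\label{deform}
Fix a game, $M$, and $a<a'<a''$, and suppose that no critical profile in $K_M$ has potential in $[a,a'']$. Then there is a continuous map $(t,\mu)\mapsto F_t(\mu)$ from $[0,1]\times\{\mu\in K_M:\Psi(\mu)\le a''\}$ to $K_M$ such that $F_0(\mu)=\mu$, $\Psi(F_t(\mu))\le\Psi(\mu)$, and $\Psi(F_1(\mu))\le a'$.
\end{lemma}

\pf{Proof.} The function $\Delta(\mu)\equiv\sum_i\la\mu^iu^i_\mu+M(u^i_\mu)^-,z^j_\mu\ra$ is continuous and nonnegative over $K_M$, and it vanishes only if (\ref{sign}) holds. Thus $\Delta\ge3\beta$ over the compact set $K\equiv\{a\le\Psi\le a''\}$ for some $\beta>0$. For $\delta>0$, the smoothed best reply $B^i(\mu)\equiv M\min\{1,(u^i_\mu)^-/\delta\}$ defines a continuous map of $K_M$ into itself. For $\delta$ small and $\mu\in K$,
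\[
\sum_i\la(\mu^i-B^i(\mu))u^i_\mu,z^j_\mu\ra\ge\Delta(\mu)-CM\delta\ge2\beta.
\]
By Lemma \ref{basic}(iii), there is $t_0\in(0,1]$ such that $\Psi(\mu+t(B(\mu)-\mu))\le\Psi(\mu)-\beta t$ for $\mu\in K$ and $t\in[0,t_0]$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $a$ and to $1$ above $a'$. The homotopy
\[
(t,\mu)\mapsto\mu+t\,t_0\,\chi(\Psi(\mu))\,(B(\mu)-\mu),\qquad t\in[0,1],
\]
never raises $\Psi$ over $\{\Psi\le a''\}$. At $t=1$ it lowers $\Psi$ by at least $\beta t_0$ wherever $\Psi\ge a'$. Concatenating finitely many copies of it gives $F$. \qed

\pf{Proof of Proposition \ref{minimax}.} We may assume that $\underline a\ge a_0$. Take $n$ from Lemma \ref{borsuk} for some $a\in(\underline a,\Psi^*)$, and let
\[
\gamma_k\equiv\inf_{h\in\CH_n}\max_{\Sp^k}\,\Psi_0\circ h,\qquad k=0,\dots,n.
\]
By Lemmas \ref{borsuk}--\ref{spheres}, $\gamma_0\le\underline a<\gamma_n<\Psi^*$. Hence $\gamma_k\le\underline a<\gamma\equiv\gamma_{k+1}$ for some $k$. Choose $h\in\CH_n$, with values in some $K_{M_0}$, and $\eta>0$ such that
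\[
\max_{\Sp^k}\,\Psi_0\circ h\le\gamma-4\eta,\qquad\underline a\le\gamma-3\eta,\qquad\overline a\equiv\max_{\Sp^n}\,\Psi_0\circ h+\eta<\Psi^*-\eta.
\]
Note that $\overline a>\gamma$. Take $\Theta$ and $\varepsilon$ from Lemma \ref{compare}. By (\ref{unif}), we can reduce $\varepsilon$ so that $\Psi\le\Psi_0+\eta$ over $K_{M_0}$ for all games within distance $\varepsilon$. Fix such a game and $M\ge M_0$. We claim that some critical profile in $K_M$ has potential in $[\underline a,\overline a]$.

Suppose not, and take $F$ from Lemma \ref{deform} for the levels $\underline a<\gamma-2\eta<\overline a$. We have $\Psi\circ h\le\overline a$ over $\Sp^n$ and $\Psi\circ h\le\gamma-3\eta$ over $\Sp^k$. By continuity, there is $\delta>0$ such that $\Psi(h(s))\le\gamma-2\eta$ for all $s\in\Sp^{k+1}$ with $|s_{k+1}|\le\delta$. Over the hemisphere $\{s\in\Sp^n:s_{k+1}\ge0\}$, define
\[
h'(s)\equiv F_{\min\{1,\,s_{k+1}/\delta\}}(h(s)).
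\]
As $h'=h$ where $s_{k+1}=0$, this extends to a continuous odd map over $\Sp^n$. Over that hemisphere $\Psi\circ h'\le\overline a$, and over its intersection with $\Sp^{k+1}$ we have $\Psi\circ h'\le\gamma-2\eta$.

The map $\Theta\circ h':\Sp^n\to K_{M+1/\theta}$ is continuous and odd. By Lemma \ref{compare} and the invariance of $\Psi_0$, we have $\Psi_0\circ\Theta\circ h'\le\overline a+\eta<\Psi^*$ over $\Sp^n$, and $\Psi_0\circ\Theta\circ h'\le\gamma-\eta$ over $\Sp^{k+1}$. This contradicts the definition of $\gamma$, and proves the claim. Letting $M\to\infty$ and applying Proposition \ref{limit} completes the proof. \qed

\pf{Proof of Proposition \ref{conv}.} Let $\varepsilon_n$ be the distance from $\CG_n$ to $\CG$.

\medskip
\noindent\textbf{Step 1: Values.} By (\ref{Hclose}), $G^i_n\to G$ and $V^i_n\to V$ in $H$. The assumption on levels thus means that $\CE(J^1_n,J^2_n)\to\CE(V,V)$. As $J^i_n$ is an $r$-excessive majorant of $R^i_n$, we have $V^i_n\le J^i_n\le G^i_n$. By P3, it follows that
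\[
\|J^i_n\|^2\le\CE(J^i_n,G^i_n)\qquad\text{and}\qquad\CE(J^i_n,V^j_n)\le\CE(J^1_n,J^2_n).
\]
So $(J^i_n)$ is bounded in $H$, and any weak limit point $J$ satisfies $V\le J\le G$, $\CE(J,\psi)\ge0$ for $\psi\ge0$, and $\CE(J,V)\le\CE(V,V)$. Let $w\equiv J-V\ge0$. The last inequality reads $\la\kappa,w\ra\le0$, so that $\kappa w=0$ a.e.

We claim that $w=0$. Apply P4 with the discount rate $r+1$ to $k\equiv w-\kappa$. This gives $y\ge0$ such that $y=U_1(k1_{\{y>0\}})$ and $k\le0$ a.e.\ over $\{y=0\}$. For $\psi\equiv(y-w)^+$, we have $\CE_1(y,\psi)=\la k,\psi\ra\le\CE_1(w,\psi)$. Thus $\CE_1(\psi,\psi)\le0$, and $y\le w$. Over $\{y>0\}$, then, $\kappa=0$ and $k=w$. Over $\{y=0\}$, we have $w\le\kappa$, and so $w=0$. Therefore $y=U_1w$. If $w\ne0$, then $w\ge y>0$ a.e., so $\kappa=0$ a.e., contrary to A3.

Hence $J^i_n\to V$ weakly in $H$. By P5 and $0\le J^i_n\le G^i_n$, where $G^i_n\to G$ in $L^2(m)$, the convergence is strong in $L^2(m)$. If $d=1$, boundedness in $H$ implies local equicontinuity. In any dimension, over an open set with compact closure in $\{V>R\}$, we have $J^i_n>R^i_n$ for both players when $n$ is large. By (\ref{V1})--(\ref{V3}), the uniformly bounded functions $J^i_n$ then solve $\mathcal L\varphi=r\varphi$ in this set, and are locally equicontinuous by interior elliptic estimates. This proves (i). By bounded convergence and P1, it follows that, for the initial laws in (ii),
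\begin{equation}\label{small}
\E\big[|J^i_n-V|(X_t)\big]\to0\qquad\text{for each }t\ge0.
\end{equation}

\noindent\textbf{Step 2: Outcomes.} Let $\Pi^i_{n,t}$ be the probability that $\tau_n\le t$ and $\iota_n=i$, conditional on $X$. Thus $\dd\Pi^1_{n,t}=\Lambda^2_{n,t-}\,\dd\Gamma^1_{n,t}$ and $\dd\Pi^2_{n,t}=\Lambda^1_{n,t}\,\dd\Gamma^2_{n,t}$. Let $\Lambda_n\equiv\Lambda^1_n\Lambda^2_n=1-\Pi^1_n-\Pi^2_n$ and $W_t\equiv\Lambda_{n,t}\,\e^{-rt}(J^i_n-V)(X_t)$, with $W_{0-}\equiv(J^i_n-V)(X_0)$. By (\ref{alone}), (\ref{V3}), and (\ref{mart})--(\ref{key}), up to the increment of a martingale,
\[
\dd W_t=\e^{-rt}\big[\Lambda_{n,t}\,\kappa(X_t)\,\dd t-(G^i_n-V)(X_t)\,\dd\Pi^j_{n,t}-(R^i_n-V)(X_t)\,\dd\Pi^i_{n,t}\big].
\]
Wherever a player concedes, his stand-alone value equals his concession payoff, so that $0\le V-R\le2\varepsilon_n$. At such states, $|G^i_n-V-g|\le3\varepsilon_n$ and $|R^i_n-V|\le3\varepsilon_n$. Let $\xi$ be a bounded adapted process with a bounded continuous time derivative, which vanishes after some deterministic time. Integrating $\xi\,\dd W$ by parts and using (\ref{small}), we obtain
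\begin{equation}\label{approx}
\E\Big[\int_{[0,\infty)}\xi_t\,\e^{-rt}\big(g(X_t)\,\dd\Pi^j_{n,t}-\Lambda_{n,t}\,\kappa(X_t)\,\dd t\big)\Big]\to0.
\end{equation}

We now use the compactness theorem of Baxter and Chacon (1977). Any subsequence has a further subsequence along which $\E[\int Y\,\dd\Pi^j_n]\to\E[\int Y\,\dd\Pi^j]$ for $j=1,2$ and all bounded measurable $Y$ with continuous paths vanishing at infinity, where each $\Pi^j$ is adapted, nondecreasing, and right-continuous. Let $\Lambda\equiv1-\Pi^1-\Pi^2\ge0$. Since $g(X)$ is continuous, and by Fubini's theorem for the second term, we can pass to the limit in (\ref{approx}). As $\xi$ is arbitrary,
\[
\int_{[0,t]}\e^{-rs}\big(g(X_s)\,\dd\Pi^j_s-\Lambda_s\,\kappa(X_s)\,\dd s\big)
\]
is a martingale starting from $0$. It has finite variation and is continuous by P1, so it vanishes. Over $[0,T_0)$, this gives $\dd\Pi^j_t=\Lambda_t\lambda(X_t)\,\dd t$ for $j=1,2$, and hence $\Lambda_t=\exp(-2\int_0^t\lambda(X_s)\,\dd s)$. All limit points thus agree over $[0,T_0)$, which proves (\ref{outcome}). If $\Lambda_{T_0-}=0$ over $\{T_0<\infty\}$, then $\Pi^1$ and $\Pi^2$ cannot increase from $T_0$ on, and the restriction on $Y$ is unnecessary. \qed

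\pf{Proof of Corollary \ref{duopoly}.} \textbf{Step 1: Reduction to A1--A3.} Here $\Sigma(x)=\sigma^2x^2$, $p(x)=x^{2b/\sigma^2-2}$, and $f^i(x)=rl^i-x$. The flow $c^i$ equals $(\vartheta-1)x$ above $\alpha^i$ and $f^i>0$ below. Let $\phi$ be the decreasing power function that solves $\mathcal L\phi=r\phi$. Fix $0<\underline x<\alpha^*$ and $\overline x>rl$. For $l^1$ close to $l$, we have $\underline x<\alpha^i$ and $\overline x>rl^i$.

Let both firms exit over $(0,\underline x]$, where $G^i=R^i$, and take $D=(\underline x,\infty)$. Subtracting $R^i(\underline x)\phi/\phi(\underline x)$ from $R^i$ and $G^i$ changes firm $i$'s payoff by an amount that does not depend on strategies. The payoff functions are then $Uf^i$ and $Uc^i$ for the process killed at $\underline x$.

For $x\le\overline x\le y$, the kernel $U(x,y)$ is a function of $x$ times $\phi(y)$. Over $(\overline x,\infty)$, replace $f^i$ and $c^i$ by multiples of a fixed positive, bounded, $m$-integrable function, keeping their integrals against $\phi\,\dd m$ unchanged. The payoffs over $(\underline x,\overline x]$ are not affected. We still have $f^i<0<c^i$ above $\overline x$, so that $g^i>0$ there. The modified games satisfy A1--A2 with a common $N$, and converge uniformly as $l^1\to l$. The limit satisfies A3, as $\kappa(x)=(rl-x)1_{\{x\le x^*\}}$.

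In both the original and the modified game, $f^i<0$ above $\overline x$. Thus $V^i>R^i$ there, and no firm exits there in the MPE given by a solution. Against such a strategy, exiting above $\overline x$ is worse in both games than waiting for $X$ to return to $\overline x$. Hence solutions of the modified game yield MPEs of the original one.

\medskip
\noindent\textbf{Step 2: Convergence.} Consider solutions whose levels tend to $\Psi^*$ as $l^1\to l$, and apply Proposition \ref{conv}. The values equal $R^i$ below $\alpha^i$ and are multiples of $\phi$ above $\overline x$, so locally uniform convergence implies uniform convergence. By smooth fit, $g(x)=O((x-\alpha^*)^2)$, while $\kappa(\alpha^*)>0$. Thus $\int_{\alpha^*}^{x^*}(x-\alpha^*)\lambda(x)\,\dd x=\infty$. By the integral test for additive functionals recalled in Appendix A of DGM, this implies that $\int_0^{T_0}\lambda(X_t)\,\dd t=\infty$ almost surely over $\{T_0<\infty\}$ when $X_0>\alpha^*$. Hence (\ref{outcome}) holds without restriction.

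Start from some $X_0>x^*$, and let $I$ be an open interval with closure in $(\alpha^*,x^*)$. By (\ref{outcome}), for $n$ large, each firm exits in $I$ with positive probability, and exit also occurs below $I$ with positive probability. So $s\le\inf I$, and both firms randomize in $I$. By Theorem 2 of DGM, their intensity measures are purely atomic above $s$ when $x^1\ne x^2$. Thus $I$ contains thresholds of both firms.

\medskip
\noindent\textbf{Step 3: Distinct equilibrium paths.} For a solution, let
\[
\omega\equiv(s-\alpha^*)^++\sum_i\sup_{[s,\infty)}|J^i-V|,
\]
which depends only on the restriction of the equilibrium to $[s,\infty)$. We claim that, as $l^1\to l$, the levels tend to $\Psi^*$ if and only if $\omega\to0$. Step 2 gives one implication. Conversely, let $\omega\to0$. Then the prizes tend to $0$ uniformly over $(\underline x,s]$, which carries $\rho^2$. Hence $J^2\to V$ uniformly and weakly in $H$. Because $\rho^2\le N$ for the solutions given by Proposition \ref{limit}, (\ref{ident}) yields
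\[
\CE(J^1,J^2)=\CE(R^1,J^2)+\la g^1,\rho^2\ra\to\CE(R,V)=\CE(V,V),
\]
which proves the claim.

Now choose the intervals in the proof of Theorem \ref{main} one at a time. By the claim, there is $\delta>0$ such that, for $l^1$ close to $l$, we have $\omega\ge\delta$ for those solutions whose level lies in an interval already chosen. The next interval can be taken so close to $\Psi^*$ that $\omega<\delta$ for the solutions with level in it, again for $l^1$ close to $l$. The resulting equilibria have pairwise distinct values of $\omega$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bahri, A., and H. Berestycki (1981): ``A Perturbation Method in Critical Point Theory and Applications,'' \emph{Transactions of the American Mathematical Society}, 267, 1--32.
\item Baxter, J.R., and R.V. Chacon (1977): ``Compactness of Stopping Times,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 40, 169--181.
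\item Bensoussan, A., and A. Friedman (1977): ``Nonzero-Sum Stochastic Differential Games with Stopping Times and Free Boundary Problems,'' \emph{Transactions of the American Mathematical Society}, 231, 275--327.
\item Cattiaux, P., and J.-P. Lepeltier (1990): ``Existence of a Quasi-Markov Nash Equilibrium for Non-Zero Sum Markov Stopping Games,'' \emph{Stochastics and Stochastics Reports}, 30, 85--103.
\item Christensen, S., and B. Schultz (2024): ``On the Existence of Markovian Randomized Equilibria in Dynkin Games of War-of-Attrition-Type,'' arXiv:2406.09820.
\item Clark, D.C. (1972): ``A Variant of the Lusternik--Schnirelman Theory,'' \emph{Indiana University Mathematics Journal}, 22, 65--74.
\item D\'ecamps, J.-P., F. Gensbittel, and T. Mariotti (2022): ``Mixed-Strategy Equilibria in the War of Attrition under Uncertainty,'' arXiv:2210.08848.
\item D\'ecamps, J.-P., F. Gensbittel, and T. Mariotti (2023): ``The War of Attrition under Uncertainty: Theory and Robust Testable Implications,'' TSE Working Paper 22-1374.
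\item D\'ecamps, J.-P., F. Gensbittel, and T. Mariotti (2024): ``Mixed Markov-Perfect Equilibria in the Continuous-Time War of Attrition,'' arXiv:2407.04878.
\item Degiovanni, M., and S. Lancelotti (1995): ``Perturbations of Even Nonsmooth Functionals,'' \emph{Differential and Integral Equations}, 8, 981--992.
\item Fukushima, M., Y. Oshima, and M. Takeda (2011): \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., De Gruyter.
\item Georgiadis, G., Y. Kim, and H.D. Kwon (2022): ``The Absence of Attrition in a War of Attrition under Complete Information,'' \emph{Games and Economic Behavior}, 131, 171--185.
\item Hendricks, K., A. Weiss, and C. Wilson (1988): ``The War of Attrition in Continuous Time with Complete Information,'' \emph{International Economic Review}, 29, 663--680.
\item Kinderlehrer, D., and G. Stampacchia (1980): \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press.
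\item Lloyd, S.P. (1982): ``Least Squares Quantization in PCM,'' \emph{IEEE Transactions on Information Theory}, 28, 129--137.
\item Maynard Smith, J. (1974): ``The Theory of Games and the Evolution of Animal Conflicts,'' \emph{Journal of Theoretical Biology}, 47, 209--221.
\item Monderer, D., and L.S. Shapley (1996): ``Potential Games,'' \emph{Games and Economic Behavior}, 14, 124--143.
\item Murto, P. (2004): ``Exit in Duopoly under Uncertainty,'' \emph{RAND Journal of Economics}, 35, 111--127.
\item Nagai, H. (1978): ``On an Optimal Stopping Problem and a Variational Inequality,'' \emph{Journal of the Mathematical Society of Japan}, 30, 303--312.
\item Nagai, H. (1987): ``Non Zero-Sum Stopping Games of Symmetric Markov Processes,'' \emph{Probability Theory and Related Fields}, 75, 487--497.
\item Steg, J.-H. (2015): ``Symmetric Equilibria in Stochastic Timing Games,'' Working Paper, Center for Mathematical Economics, Bielefeld University.
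\item Struwe, M. (1980): ``Infinitely Many Critical Points for Functionals Which Are Not Even and Applications to Superlinear Boundary Value Problems,'' \emph{Manuscripta Mathematica}, 32, 335--364.
\item Wu, W.-T., and J.-H. Jiang (1962): ``Essential Equilibrium Points of $n$-Person Non-Cooperative Games,'' \emph{Scientia Sinica}, 11, 1307--1322.
\end{list}

\end{document}
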